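\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fp}{\mathbb F_p}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Fqs}{\mathbb F_q^\times}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Sharp Low-Rank Stability for Two-Level Affine Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let \(q=p^h\) with \(p\geq5\) prime.  Li recently showed that matrix recovery
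from the orbit of a nonnegative two-level window under
\(\Fq\rtimes\Fqs\) becomes unstable as the characteristic grows: the best
least singular value in this family has order \(1/p\).  We ask whether this
instability affects phase retrieval and low-rank recovery, and show that it
does not.  For Li's weighted window, the stability constant on matrices of
rank at most \(r\) has exact order
\[
        1/r\qquad(2\leq r\leq c\sqrt p),
\]
and it is at least \(cr^{-3/2}\) for every \(r\), with \(c>0\) absolute.
The same holds for every nonnegative two-level window after an explicit
rescaling.  For phase retrieval we obtain the lower Lipschitz bound \(1/77\)
over all these fields.  Positive semidefinite least squares consequently has
a noise bound independent of the dimension.  The main step is a lower bound
for \(I+S\) on nearly low-rank matrices, where \(S\) is a shear of the matrix
entries.  Its proof uses the point--line incidence theorem of Stevens and
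de~Zeeuw, a Fourier symmetry of the shear, and an estimate for the entrywise
square of a matrix.
\end{abstract}

\section{Introduction}

A family of vectors \((\varphi_i)\) in \(\C^d\) does phase retrieval if the
intensities \(|\ip{x}{\varphi_i}|^2\) determine \(xx^*\)
\cite{BalanCasazzaEdidin2006}.  It does matrix recovery if the numbers
\(\ip{A\varphi_i}{\varphi_i}\) determine an arbitrary matrix \(A\).  The
stability of the second problem is measured by the least singular value of a
linear map.  The stability of the first is measured by the lower bound of the
same map on differences \(xx^*-yy^*\), which have rank at most two; see
\cite{BandeiraCahillMixonNelson2014} for background.  For a structured family
the least singular value can often be computed by representation theory, and
it is then used as a guarantee for phase retrieval.  The rank constraint is
not visible in such a computation, so the guarantee may be far from the truth.

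We study this gap for finite affine groups.  Throughout, \(p\geq5\) is prime,
\(q=p^h\), \(d=q-1\), and \(\psi\) is a nontrivial additive character of
\(\Fq\).  The group \(G_q=\Fq\rtimes\Fqs\) acts on \(\C^{\Fqs}\) by
\[
        (\pi_q(k,l)f)(m)=\psi(km)f(lm),
\]
and a unit vector \(\phi\) defines the measurement operator
\[
        \M_\phi(A)(g)=\ip{A\pi_q(g)\phi}{\pi_q(g)\phi},
        \qquad g\in G_q .
\]
The nonnegative two-level windows are
\[
 \phi_a(1)=\frac a{\sqrt{D_a}},\qquad
 \phi_a(m)=\frac1{\sqrt{D_a}}\quad(m\neq1),\qquad
 D_a=d-1+a^2,\quad a\geq0 .
\]
Their natural scale is
\[
        \kappa_a=\frac{\sqrt q\,|a-1|}{D_a}.
\]
We write \(\phi_\star\) and \(\kappa_\star\) for the case \(a=1+\sqrt d\).
Then \(\kappa_\star=\sqrt q/(2\sqrt d+2)\) lies between \(1/\sqrt8\) and
\(1/2\).

Bartusel, F\"uhr and Oussa \cite{BartuselFuhrOussa2023} proved that
\(\phi_0\) does matrix recovery over prime fields.  Li
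\cite[Theorem~6.4]{Li2026} found, for \(h\geq2\), the exact value
\[
        \sigma_{\min}(\M_{\phi_a})=2\kappa_a\sin\left(\frac\pi{2p}\right),
\]
and showed that \(\phi_\star\) maximizes it.  For \(h=1\) the best order in
the family is again \(1/p\) \cite[Theorems~5.2 and~5.3]{Li2026}.  These orbits
are therefore uniformly stable for matrix recovery only in bounded
characteristic.

Our question is how large the rank of a matrix must be before this loss
appears.  Put
\[
 \gamma_r(\phi)=\min\bigl\{\norm{\M_\phi(A)}_2:
        \rank A\leq r,\ \norm A_F=1\bigr\}.
\]
The answer is that, for matrices of low rank, the rank takes the place of the
characteristic.

Theorem~\ref{thm:phase} treats phase retrieval by an elementary argument and
gives an explicit constant, the same for all \(q\).  Theorem~\ref{thm:shear}
is the central inequality.  It concerns prime fields and needs only a bound on
the nuclear norm.  Lemma~\ref{lem:lines} carries it to all prime powers.
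Corollary~\ref{cor:psd} gives the resulting noise bound for a convex
reconstruction method, and Corollary~\ref{cor:holder} gives a H\"older
estimate with the best exponent for density matrices of arbitrary rank.  The
main conclusion is the following.

\begin{theorem}[Stability on matrices of rank at most \(r\)]
\label{thm:main}
There is an absolute constant \(c>0\) such that, for every \(q=p^h\) with
\(p\geq5\) and every \(a\geq0\),
\begin{equation}\label{eq:main}
        \frac{c\,\kappa_a}{r}\leq\gamma_r(\phi_a)\leq\frac{\pi\kappa_a}{r}
        \qquad(2\leq r\leq c\sqrt p).
\end{equation}
The upper bound holds for all \(2\leq r\leq p-2\).  Moreover, for every
\(r\geq1\),
\begin{equation}\label{eq:allranks}
        \gamma_r(\phi_a)\geq c\,\kappa_a
        \max\left\{\frac1{r^{3/2}},\frac1{\sqrt{rp}}\right\}.
\end{equation}
\end{theorem}

At each fixed rank this improves on the least singular value by a factor of
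order \(p\).  For example, over prime fields \(\gamma_2(\phi_\star)\) has
order one, against \(p^{-1}\) for matrix recovery, and \(\gamma_2(\phi_0)\)
has order \(p^{-1/2}\), against \(p^{-3/2}\).  Characteristic three is left
out because there is no loss to remove.

\section{Related work and scope}

The closest work is \cite{Li2026}, whose Section~2 also reviews the
qualitative theory, including Cheng's extension of
\cite{BartuselFuhrOussa2023} to prime powers.  Our
Proposition~\ref{prop:identity} is Li's path--cycle Gram computation, written
in the original matrix coordinates so that rank keeps its meaning.  The test
matrix in Lemma~\ref{lem:upper} uses a shortened form of the alternating sine
vector of \cite[Lemma~4.3]{Li2026}.  The lower bounds are the new part.  We
know of no earlier lower bound for these orbits on low-rank matrices that
improves on the least singular value.

Other measurement systems are uniformly stable on all matrices.  Examples are
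projective \(2\)-designs \cite{Scott2006} and the Weyl--Heisenberg orbits of
Zhu and Wang \cite{ZhuWang2026}.  Kech \cite{Kech2015} constructs much smaller
explicit frames for low-rank recovery, with a stability constant that depends
on the frame.  The situation here is different from both: the full operator is
known to be badly conditioned, and we determine how the conditioning improves
under a rank constraint.  The use of positivity in Corollary~\ref{cor:psd}
follows a standard pattern; see \cite{KabanavaEtAl2016}.

By Lemma~\ref{lem:mh}, our central inequality is also a stability theorem for
the Margenau--Hill distribution \cite{MargenauHill1961} of the discrete
Fourier transform, which is the real part of the Kirkwood--Dirac distribution.
The matrices for which the imaginary part vanishes are described in
\cite{DeBievreLangrenezRadchenko2025,Xu2024}.  We need a quantitative
statement about matrices for which the real part nearly vanishes.

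The one deep result that we use is the incidence theorem of Stevens and
de~Zeeuw \cite{StevensDeZeeuw2017}, which rests on Rudnev's point--plane
theorem \cite{Rudnev2018}.  Several smaller steps adapt familiar ideas.  The
second-moment estimate in Lemma~\ref{lem:equi} is of the same kind as Vinh's
incidence bound \cite{Vinh2011}.  Comparing a low-rank matrix with a matrix of
flat spectrum is as in Forster's sign-rank bound \cite{Forster2002}.
Proposition~\ref{prop:large} is a matrix form of the fourth-moment argument of
finite-field restriction theory \cite{MockenhauptTao2004}, and
Lemma~\ref{lem:lines} uses the usual decoupling identity
\cite[Section~6.1]{Vershynin2018}.

\section{The Shear Identity}

We extend each matrix on \(\Fqs\times\Fqs\) to \(\Fq\times\Fq\) by a zero row
and a zero column.  For a matrix \(X\) on \(\Fq\times\Fq\), let \(X^\circ\) be
its off-diagonal part and \(\norm X_*\) its nuclear norm.  The \emph{shear}
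\(S\) is defined by
\[
        (SX)(x+m,x)=X(x+2m,x+m),\qquad x,m\in\Fq .
\]
It permutes the entries and fixes the diagonal.  Since \(S^p=I\), the unitary
operator \(S^t\) is defined for \(t\in\Fp\), and
\[
        (S^tX)(x+m,x)=X(x+(t+1)m,\,x+tm).
\]
One has \(S(X^*)=(S^{-1}X)^*\), and hence
\begin{equation}\label{eq:adjoint}
        \norm{X^*+S(X^*)}_F=\norm{X+SX}_F .
\end{equation}

\begin{proposition}[Two-level measurements and the shear]
\label{prop:identity}
Let \(A\in\C^{\Fqs\times\Fqs}\) and \(t_m=\sum_xA(x+m,x)\).  Then
\begin{equation}\label{eq:identity}
\begin{split}
 \norm{\M_{\phi_a}(A)}_2^2
 ={}&\kappa_a^2\Bigl(\norm{A^\circ+SA^\circ}_F^2
        +(a+1)^2\sum_x|A(x,x)|^2\Bigr)\\
 &+\frac q{D_a^2}\Bigl((d+2a^2-2)|t_0|^2
        +(d+4a-4)\sum_{m\neq0}|t_m|^2\Bigr).
\end{split}
\end{equation}
In particular,
\begin{equation}\label{eq:compare}
 \norm{\M_{\phi_a}(A)}_2\geq
 \kappa_a\min\left\{1,\frac{a+1}2\right\}\norm{A+SA}_F .
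\end{equation}
\end{proposition}

\begin{proof}
Plancherel's identity in the variable \(k\) gives
\[
 \norm{\M_{\phi_a}(A)}_2^2
 =q\sum_{m\in\Fq}\sum_{l\in\Fqs}
 \Bigl|\sum_xA(x+m,x)\phi_a(lx)\phi_a(l(x+m))\Bigr|^2 .
\]
Put \(y=l^{-1}\), \(s=a-1\) and \(H=A+SA\).  For \(m\neq0\), the inner sum is
\[
 D_a^{-1}\bigl(t_m+sA(y+m,y)+sA(y,y-m)\bigr)
 =D_a^{-1}\bigl(t_m+sH(y,y-m)\bigr).
\]
Since \(H(0,-m)=0\) and \(\sum_yH(y,y-m)=2t_m\),
\[
 \sum_{y\neq0}|t_m+sH(y,y-m)|^2
 =(d+4s)|t_m|^2+s^2\sum_{y\in\Fq}|H(y,y-m)|^2 .
\]
For \(m=0\), the inner sum is \(D_a^{-1}(t_0+(a^2-1)A(y,y))\), and
\[
 \sum_{y\neq0}|t_0+(a^2-1)A(y,y)|^2
 =(d+2a^2-2)|t_0|^2+s^2(a+1)^2\sum_y|A(y,y)|^2 .
\]
Adding these gives \eqref{eq:identity}.  Its second line is nonnegative
because \(d\geq4\).  As \(H(y,y)=2A(y,y)\), we obtain \eqref{eq:compare}.
\end{proof}

\begin{lemma}[A test matrix of rank at most \(r\)]
\label{lem:upper}
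Let \(2\leq r\leq p-2\).  There is a nonzero real symmetric matrix \(A\) on
\(\Fqs\times\Fqs\), of rank at most \(r\) and with spectrum symmetric about
zero, such that
\[
 \norm{\M_{\phi_a}(A)}_2\leq
 2\kappa_a\sin\left(\frac\pi{2r}\right)\norm A_F,
 \qquad
 \norm A_*\geq\frac{\sqrt r}2\norm A_F .
\]
\end{lemma}

\begin{proof}
Let \(n\) be the largest even integer with \(n\leq r\), and put
\(z_j=(-1)^j\sin(\pi j/(n+1))\) for \(0\leq j\leq n+1\).  On the distinct
nonzero elements \(1,\dots,n+1\) of \(\Fp\), set
\[
        A(j+1,j)=A(j,j+1)=z_j\qquad(1\leq j\leq n),
\]
and let all other entries vanish.  Each nonzero entry lies in one of \(n/2\)
even rows or \(n/2\) even columns, so \(\rank A\leq n\).  Conjugation by the
signs \((-1)^j\) sends \(A\) to \(-A\), so the spectrum is symmetric.

Since \(z_{n+1-j}=-z_j\), every \(t_m\) vanishes.  The diagonal also vanishes,
and \eqref{eq:identity} becomes
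\[
 \norm{\M_{\phi_a}(A)}_2^2
 =2\kappa_a^2\sum_{j=0}^n(z_j+z_{j+1})^2
 =4\kappa_a^2\sin^2\left(\frac\pi{2(n+1)}\right)\norm A_F^2 .
\]
Finally, \(\norm A_F^2=n+1\geq r\), and the operator norm of \(A\) is at most
two, so \(\norm A_F^2\leq2\norm A_*\).
\end{proof}

Over a prime field, put \(e_p(x)=\exp(2\pi ix/p)\), let \((\delta_y)\) be the
standard basis of \(\C^{\Fp}\), and let \(f_k(x)=p^{-1/2}e_p(kx)\).  Let
\(\mathcal F\) be the unitary matrix with \(\mathcal F\delta_k=f_k\).  The
Margenau--Hill distribution of a Hermitian matrix \(X\) on \(\Fp\times\Fp\) is
\[
        W_X(y,k)=\re\bigl((Xf_k)(y)\,\overline{f_k(y)}\bigr).
\]

\begin{lemma}[Fourier symmetry]
\label{lem:mh}
If \(X\) is Hermitian and \(\widetilde X=\mathcal F^*X\mathcal F\), then
\[
 \norm{X+SX}_F=2\sqrt p\,\norm{W_X}_2
 =\bigl\|\widetilde X+S\widetilde X\bigr\|_F .
\]
\end{lemma}

\begin{proof}
We have \((Xf_k)(y)\overline{f_k(y)}=p^{-1}\sum_mX(y,y-m)e_p(-km)\).  The
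complex conjugate of this number is \(p^{-1}\sum_mX(y+m,y)e_p(-km)\).  Thus
\[
        W_X(y,k)=\frac1{2p}\sum_m(X+SX)(y,y-m)\,e_p(-km),
\]
and Plancherel's identity gives the first equality.  From
\(\mathcal Ff_y=\delta_{-y}\) we get \(W_{\widetilde X}(k,y)=W_X(-y,k)\),
which gives the second.
\end{proof}

\section{Uniformly Stable Phase Retrieval}

For differences of two rank-one matrices there is a direct argument.  It uses
a relation between \(S^j\) and \(S^{1/j}\), and one trigonometric polynomial.

\begin{lemma}[Inversion of the shear parameter]
\label{lem:inversion}
For \(u,v\in\C^{\Fq}\) and \(j\in\Fp^\times\),
\[
        \ip{S^j(uu^*)}{vv^*}=\ip{S^{1/j}(uv^*)}{uv^*}.
\]
\end{lemma}

\begin{proof}
The right side is
\[
 \sum_{x,n}u(x+n+n/j)\,\overline{v(x+n/j)}\;\overline{u(x+n)}\,v(x).
\]
The substitution \(n=jm\) turns this into the left side.
\end{proof}

\begin{lemma}[A trigonometric certificate]
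\label{lem:trig}
For all real \(\theta\), the polynomial
\[
 T(\theta)=4\cos\theta+3\cos2\theta+4\cos3\theta-6\cos4\theta+\cos6\theta
\]
satisfies \(-276/27\leq T(\theta)\leq194/27\).
\end{lemma}

\begin{proof}
Put \(x=\cos\theta\) and \(y=\cos2\theta=2x^2-1\).  Then
\[
        T=6+4y^3-12y^2+8xy=-10+8x^2(2-y)^2+8xy .
\]
If \(y\leq2/3\), the bound \(8xy\leq8y^2+2x^2\) gives
\(T\leq7+y(1-2y)^2\leq7+2/27\).  If \(y\geq2/3\), the bound \(x\leq1\) gives
\(T\leq6+4y(1-y)(2-y)\leq6+32/27\).  This proves the upper estimate.

If \(y\leq1/2\), completing the square gives
\(T\geq-10-2y^2/(2-y)^2\geq-10-2/9\).  If \(y\geq1/2\), then \(|x|\geq y\),
and so \(T\geq-10\).
\end{proof}

\begin{theorem}[An explicit phase-retrieval constant]
\label{thm:phase}
Let \(X=xx^*-yy^*\) with \(x,y\in\C^{\Fq}\).  Then
\(\norm{X+SX}_F\geq\norm X_F/27\).  Consequently, for every \(q=p^h\) with
\(p\geq5\) and all \(x,y\in\C^{\Fqs}\),
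\[
 \norm{xx^*-yy^*}_F\leq77
 \Bigl(\sum_{g\in G_q}\bigl(|\ip x{\pi_q(g)\phi_\star}|^2
        -|\ip y{\pi_q(g)\phi_\star}|^2\bigr)^2\Bigr)^{1/2}.
\]
\end{theorem}

\begin{proof}
Assume \(\norm X_F=1\) and put \(\sigma=\norm{X+SX}_F\).  Write
\(X=\alpha u_1u_1^*-\beta u_2u_2^*\), with \(u_1,u_2\) orthonormal,
\(\alpha,\beta\geq0\) and \(\alpha^2+\beta^2=1\).  Consider
\[
        \Lambda=4S^{12}+3S^6+4S^4-6S^3+S^2 .
\]
Since \(p\geq5\), the unitary operator \(U=S^{1/12}\) is defined.  For unit
vectors \(u,v\), Lemma~\ref{lem:inversion} gives
\[
 \ip{\Lambda(uu^*)}{vv^*}
 =\ip{(4U+3U^2+4U^3-6U^4+U^6)(uv^*)}{uv^*}.
\]
By the spectral theorem, the real part lies between \(\min T\) and \(\max T\).
Expanding \(X\) and applying Lemma~\ref{lem:trig}, we find
\[
 \re\ip{\Lambda X}X\leq
 (\alpha^2+\beta^2)\frac{194}{27}+2\alpha\beta\,\frac{276}{27}
 \leq\frac{470}{27}.
\]

On the other hand, \(\norm{S^jX-(-1)^jX}_F\leq j\sigma\) for \(j\geq1\).
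Hence \((-1)^j\re\ip{S^jX}X\geq1-j^2\sigma^2/2\).  The coefficient of \(S^j\)
in \(\Lambda\) has sign \((-1)^j\), so
\[
 \re\ip{\Lambda X}X\geq18-\frac{576+108+64+54+4}2\,\sigma^2
 =18-403\sigma^2 .
\]
Therefore \(403\sigma^2\geq16/27\), which gives \(\sigma>1/27\).  The last
assertion follows from \eqref{eq:compare} and \(27\sqrt8<77\).
\end{proof}

\section{The Shear Inequality over Prime Fields}

For \(R\geq1\), define
\[
 \beta_p(R)=\min\bigl\{\norm{X+SX}_F:
 X\in\C^{\Fp\times\Fp},\ \norm X_F=1,\ \norm X_*\leq\sqrt R\bigr\}.
\]
Clearly \(\beta_p(R)\leq2\).  To bound it from below, we show that a matrix
with \(SX\approx-X\) and small nuclear norm must be evenly spread in both the
standard basis and the Fourier basis.  We then show that this is impossible
unless \(R\) has order at least \(\sqrt p\).

\begin{theorem}[Stevens--de Zeeuw {\cite[Theorem~4]{StevensDeZeeuw2017}}]
\label{thm:sdz}
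There are absolute constants \(c_0>0\) and \(C_0\geq1\) with the following
property.  Let \(J,\Omega\subset\Fp\) have sizes \(L\leq b\), and suppose that
\(Lb^2\leq n^3\) and \(Ln\leq c_0p^2\).  Then any \(n\) lines in \(\Fp^2\) have
at most \(C_0(L^{3/4}b^{1/2}n^{3/4}+n)\) incidences with \(J\times\Omega\).
\end{theorem}

\begin{lemma}[Counting rich progressions]
\label{lem:rich}
There is an absolute constant \(C_1\geq1\) with the following property.  Let
\(L\) be an integer with \(C_1\leq L\leq p\), and let \(\Omega\subset\Fp\)
satisfy \(|\Omega|\leq p/C_1\).  Then at most \(C_1|\Omega|^2/L\) pairs
\((x,m)\) with \(m\neq0\) have \(x+jm\in\Omega\) for at least \(L/4\) indices
\(j\in\{0,\dots,L-1\}\).
\end{lemma}

\begin{proof}
Put \(K=(8C_0)^4+1\) and \(C_1=\max\{16K,\sqrt{32K/c_0}\}\).  If there is any
such pair, then \(|\Omega|\geq L/4\).  Enlarge \(\Omega\) to a set \(\Omega'\)
of size \(b=\max\{|\Omega|,L\}\leq4|\Omega|\).

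If the assertion fails, we can select \(n=\lceil Kb^2/L\rceil\) such pairs.
They define distinct lines \(j\mapsto x+jm\), each containing at least \(L/4\)
points of \(\{0,\dots,L-1\}\times\Omega'\).  We have \(n\geq b\geq L\) and
\(Ln\leq2Kb^2\leq c_0p^2\), so Theorem~\ref{thm:sdz} applies.  Since
\(L\geq8C_0\), it gives
\[
        \frac{nL}4\leq C_0L^{3/4}b^{1/2}n^{3/4}+\frac{nL}8 .
\]
Thus \(n\leq(8C_0)^4b^2/L\), contrary to the choice of \(n\).
\end{proof}

In the next two lemmas, \(X\) is a Hermitian matrix on \(\Fp\times\Fp\) with
\(\norm X_F=1\) and \(\norm X_*\leq\sqrt R\).  Choose a spectral decomposition
\(X=\sum_i\lambda_iu_iu_i^*\), and put
\[
 \sigma=\norm{X+SX}_F,\qquad
 g(x,m)=|X(x+m,x)|,\qquad
 w(x)=\sum_i|\lambda_i|\,|u_i(x)|^2 .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:w}
        g(x,m)^2\leq w(x)w(x+m),\qquad\sum_xw(x)\leq\sqrt R .
\end{equation}
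The function \(\Delta(x,m)=|(X+SX)(x+m,x)|\) satisfies
\begin{equation}\label{eq:delta}
 |g(x+m,m)-g(x,m)|\leq\Delta(x,m),\qquad
 \Delta(x,0)=2g(x,0),\qquad\norm\Delta_2=\sigma .
\end{equation}

\begin{lemma}[Large entries carry little mass]
\label{lem:flat}
Let \(L\) be an integer with \(C_1\leq L\leq p\), and put
\(\tau_0=2C_1\sqrt R/p\).  Then
\[
 \sum_{g(x,m)\geq\tau_0}g(x,m)^2\leq4L^2\sigma^2+\frac{64C_1R}L .
\]
\end{lemma}

\begin{proof}
Call \((x,m)\) \emph{regular} if
\[
        \sum_{j=0}^{L-1}\Delta(x+jm,m)<\frac12\,g(x,m).
\]
As a function of \((x,m)\), the left side has \(\ell^2\) norm at most
\(L\sigma\).  Hence the pairs that are not regular contribute at most
\(4L^2\sigma^2\) to \(\sum g^2\).

Let \(\tau\) range over the numbers \(2^i\tau_0\), \(i\geq0\), and put
\(\Omega_\tau=\{x:w(x)\geq\tau/2\}\).  By \eqref{eq:w},
\begin{equation}\label{eq:levels}
 |\Omega_\tau|\leq\frac{2\sqrt R}{\tau_0}=\frac p{C_1},
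 \qquad
 \sum_\tau\tau|\Omega_\tau|=\sum_x\sum_{\tau\leq2w(x)}\tau\leq4\sqrt R .
\end{equation}
Suppose that \((x,m)\) is regular and \(\tau\leq g(x,m)<2\tau\).  By
\eqref{eq:delta}, we have \(m\neq0\) and \(g(x+jm,m)\geq\tau/2\) for
\(0\leq j<L\).  By \eqref{eq:w}, at least one of \(x+jm\) and \(x+(j+1)m\)
then lies in \(\Omega_\tau\).  So \(x+jm\in\Omega_\tau\) for at least
\(\lfloor L/2\rfloor\geq L/4\) indices \(0\leq j<L\).  Lemma~\ref{lem:rich}
allows at most \(C_1|\Omega_\tau|^2/L\) such pairs.  By \eqref{eq:levels}, the
regular pairs with \(g\geq\tau_0\) therefore contribute at most
\[
 \sum_\tau(2\tau)^2\,\frac{C_1|\Omega_\tau|^2}L
 \leq\frac{4C_1}L\Bigl(\sum_\tau\tau|\Omega_\tau|\Bigr)^2
 \leq\frac{64C_1R}L .\qedhere
\]
\end{proof}

\begin{lemma}[Equidistribution of the columns]
\label{lem:equi}
Put \(c_2=(2\cdot10^9C_1^2)^{-1}\).  If \(R\leq c_2p\) and
\(\sigma\leq c_2/R\), then every \(\Omega\subset\Fp\) satisfies
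\[
 \sum_{x\in\Omega}\norm{X\delta_x}_2^2\leq\frac{|\Omega|}p+\frac1{100}.
\]
\end{lemma}

\begin{proof}
Take \(L=\lceil10^6C_1^2R\rceil\).  Then \(C_1\leq L\leq p\) and
\(L\sigma\leq10^{-3}\).  Let \(g_j(x,m)=g(x+jm,m)\).  Both \(g\) and \(g_j\)
have \(\ell^2\) norm one, and \(\norm{g_j-g}_2\leq j\sigma\) by
\eqref{eq:delta}.  Thus \(\|g_j^2-g^2\|_1\leq2j\sigma\), and for
\(0\leq j<L\),
\[
 \sum_{x\in\Omega}\norm{X\delta_x}_2^2
 =\sum_{x,m}g_j(x,m)^2\,\mathbf1_\Omega(x+jm)
 \leq\sum_{x,m}g(x,m)^2\,\mathbf1_\Omega(x+jm)+2L\sigma .
\]
Averaging over \(j\) gives
\begin{equation}\label{eq:average}
 \sum_{x\in\Omega}\norm{X\delta_x}_2^2
 \leq\frac{|\Omega|}p+\sum_{x,m}g(x,m)^2E(x,m)+2L\sigma,
\end{equation}
where
\[
 E(x,m)=\frac1L\sum_{j=0}^{L-1}
 \Bigl(\mathbf1_\Omega(x+jm)-\frac{|\Omega|}p\Bigr).
\]
For \((x,m)\) uniform in \(\Fp^2\), the \(L\) variables \(x+jm\) are uniform
and pairwise independent.  Hence \(\norm E_2\leq p/\sqrt L\), and the pairs
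with \(g<\tau_0\) contribute at most
\[
        \tau_0\norm g_2\norm E_2\leq2C_1\sqrt{R/L}
\]
to the sum on the right of \eqref{eq:average}.  For the other pairs use
\(|E|\leq1\) and Lemma~\ref{lem:flat}.  The total excess over \(|\Omega|/p\)
is at most
\[
 2C_1\sqrt{R/L}+\frac{64C_1R}L+4L^2\sigma^2+2L\sigma<\frac1{100}.\qedhere
\]
\end{proof}

\begin{theorem}[The shear inequality]
\label{thm:shear}
Put \(c_*=c_2/3\).  If \(1\leq R\leq c_*\sqrt p\), then
\[
        \beta_p(R)\geq\frac{c_*}R .
\]
\end{theorem}

\begin{proof}
First let \(X\) be Hermitian, with the notation above, and let
\(R\leq c_2\sqrt p\).  We claim that \(\sigma>c_2/R\).  Suppose otherwise.

Define
\[
 Y(y,k)=(Xf_k)(y)=\sum_i\xi_i(y)\zeta_i(k),
\]
where \(\xi_i(y)=|\lambda_i|^{1/2}u_i(y)\) and
\(\zeta_i(k)=\operatorname{sgn}(\lambda_i)|\lambda_i|^{1/2}\ip{f_k}{u_i}\).
Then \(\sum_i|\xi_i|^2=w\).  The function
\(\widetilde w=\sum_i|\zeta_i|^2\) also has sum at most \(\sqrt R\).  Put
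\[
 V=\{y:w(y)\leq100\sqrt R/p\},\qquad
 V'=\{k:\widetilde w(k)\leq100\sqrt R/p\}.
\]
Each of these sets omits at most \(p/100\) elements, and
\begin{equation}\label{eq:wsquare}
 \sum_{y\in V}w(y)^2\leq\frac{100R}p,\qquad
 \sum_{k\in V'}\widetilde w(k)^2\leq\frac{100R}p .
\end{equation}
Row \(y\) of \(Y\) has norm \(\norm{X\delta_y}_2\), and column \(k\) has norm
\(\|\widetilde X\delta_k\|_2\).  By Lemma~\ref{lem:mh}, the hypotheses of
Lemma~\ref{lem:equi} hold for both \(X\) and \(\widetilde X\).  Applying it to
the complements of \(V\) and \(V'\) gives
\[
        \sum_{V\times V'}|Y(y,k)|^2\geq1-\frac4{100}.
\]

Now consider
\[
        \Sigma=\sum_{V\times V'}Y(y,k)^2\,e_p(-2ky).
\]
The number \(z=Y(y,k)e_p(-ky)\) has real part \(\sqrt p\,W_X(y,k)\).  By
Lemma~\ref{lem:mh}, the squares of these real parts sum to \(\sigma^2/4\).
Since \(\re(z^2)=2(\re z)^2-|z|^2\),
\begin{equation}\label{eq:sigmalow}
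        \re\Sigma\leq\frac{\sigma^2}2-\frac{96}{100}\leq-\frac12 .
\end{equation}
On the other hand, the matrix \((e_p(-2ky))_{y,k}\) has operator norm
\(\sqrt p\), because \(p\) is odd.  Expand \(Y^2\), and then use the
Cauchy--Schwarz inequality and \eqref{eq:wsquare}:
\[
\begin{split}
 |\Sigma|&\leq\sqrt p\sum_{i,i'}
 \norm{\xi_i\xi_{i'}}_{\ell^2(V)}\norm{\zeta_i\zeta_{i'}}_{\ell^2(V')}\\
 &\leq\sqrt p\,\Bigl(\sum_Vw^2\Bigr)^{1/2}
        \Bigl(\sum_{V'}\widetilde w^2\Bigr)^{1/2}
 \leq\frac{100R}{\sqrt p}\leq100c_2<\frac12 .
\end{split}
\]
This contradicts \eqref{eq:sigmalow} and proves the claim.

Finally, let \(X\) be arbitrary with \(\norm X_F=1\) and
\(\norm X_*^2\leq R\leq c_*\sqrt p\).  Write \(X=X_1+iX_2\) with \(X_1,X_2\)
Hermitian.  One of the two parts, say \(X_\nu\), has
\(\norm{X_\nu}_F^2\geq1/2\).  Then
\(\norm{X_\nu}_*^2\leq R\leq2R\norm{X_\nu}_F^2\).  By \eqref{eq:adjoint} and
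the claim with \(2R\) in place of \(R\),
\[
 \norm{X+SX}_F\geq\norm{X_\nu+SX_\nu}_F
 \geq\frac{c_2}{2\sqrt2\,R}\geq\frac{c_*}R .\qedhere
\]
\end{proof}

For larger \(R\) we use instead that a line meets a hyperbola in at most two
points.

\begin{proposition}[A bound for every nuclear norm]
\label{prop:large}
For every \(R\geq1\),
\[
 \beta_p(R)\geq\frac1{7\sqrt{Rp}}
 \qquad\text{and}\qquad
 \beta_p(R)\geq\frac{c_*}{7R^{3/2}} .
\]
\end{proposition}

\begin{proof}
Let \(\norm X_F=1\), \(\norm X_*\leq\sqrt R\) and \(\sigma=\norm{X+SX}_F\).
We may assume \(\sigma<1\).  For \(z=(m,k)\in\Fp^2\), define the unitary matrix
\(U_z\) by \(U_z\delta_x=e_p(kx)\delta_{x+m}\).  The matrices \(p^{-1/2}U_z\)
form an orthonormal basis, \(SU_z=e_p(mk)U_z\), and \(U_{z+v}U_z^*\) is a
unimodular multiple of \(U_v\).

Put \(I=\{t\in\Fp:|1+e_p(t)|\leq2\sigma\}\), so that \(0\notin I\).  For
\(0\leq t<p\) we have \(|1+e_p(t)|\geq2|2t-p|/p\), and \(2t-p\) is odd.  Hence
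\(|I|\leq2\sigma p\).  Let
\[
        X_0=p^{-1/2}\sum_zb(z)U_z
\]
be the orthogonal projection of \(X\) onto the span of those \(U_z\) with
\(mk\in I\).  Then \(\norm{X-X_0}_F^2\leq1/4\).  Thus \(\ip X{X_0}\geq3/4\),
and in particular \(I\) is nonempty.

Fix \(v=(v_1,v_2)\neq0\) and \(t,t'\in I\).  The equations \(mk=t\) and
\((m+v_1)(k+v_2)=t'\) place \((m,k)\) on a nondegenerate hyperbola and on a
line, so they have at most two solutions.  Hence \(b(z+v)b(z)\neq0\) for at
most \(2|I|^2\) values of \(z\).  Since \(\norm b_2\leq1\), the
Cauchy--Schwarz inequality gives
\[
 \norm{X_0X_0^*}_F^2
 \leq\frac1p\sum_v\Bigl(\sum_z|b(z+v)b(z)|\Bigr)^2
 \leq\frac{1+2|I|^2}p\leq12\sigma^2p .
\]
By H\"older's inequality for Schatten norms,
\[
 \frac34\leq\norm X_{S_{4/3}}\norm{X_0}_{S_4}
 \leq\norm X_*^{1/2}\norm X_F^{1/2}\norm{X_0X_0^*}_F^{1/2}
 \leq(12\sigma^2pR)^{1/4}.
\]
This proves the first bound.  The second follows from the first when
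\(R>c_*\sqrt p\), and from Theorem~\ref{thm:shear} otherwise.
\end{proof}

\section{Low-Rank Recovery over All Prime Powers}

Lemma~\ref{lem:rich} fails over extension fields, where \(\Omega\) may be an
additive subgroup.  We avoid this difficulty by restricting the matrix to the
affine \(\Fp\)-lines \(\ell=x+\Fp m\), \(m\neq0\), in \(\Fq\).  Let \(X_\ell\)
be the principal submatrix of \(X\) on \(\ell\), identified with a matrix on
\(\Fp\times\Fp\) by an affine parametrization.  Then \((SX)_\ell=S(X_\ell)\).
Two distinct points lie on exactly one such line, so
\begin{equation}\label{eq:lines}
 \norm{X^\circ}_F^2=\sum_\ell\norm{X_\ell^\circ}_F^2,\qquad
 \norm{X^\circ+SX^\circ}_F^2
 =\sum_\ell\norm{X_\ell^\circ+SX_\ell^\circ}_F^2 .
\end{equation}

\begin{lemma}[Reduction to the prime field]
\label{lem:lines}
If \(X\in\C^{\Fq\times\Fq}\) has rank at most \(r\), then
\[
        \norm{X+SX}_F\geq\beta_p(4r)\norm X_F .
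\]
\end{lemma}

\begin{proof}
Each \(X_\ell\) has rank at most \(r\).  Let \(P\) be a random diagonal
projection on \(\C^\ell\) whose diagonal entries are independent and uniform in
\(\{0,1\}\), and put \(Z=PX_\ell(I-P)\).  Then
\[
 \rank Z\leq r,\qquad
 \mathbb EZ=\tfrac14X_\ell^\circ,\qquad
 \mathbb E\norm Z_F^2=\tfrac14\norm{X_\ell^\circ}_F^2 .
\]
It follows that
\[
 \norm{X_\ell^\circ}_*\leq4\sqrt r\;\mathbb E\norm Z_F
 \leq2\sqrt r\,\norm{X_\ell^\circ}_F .
\]
The definition of \(\beta_p(4r)\) and \eqref{eq:lines} now give the asserted
inequality for \(X^\circ\).  On the diagonal, \(I+S\) is multiplication by
\(2\geq\beta_p(4r)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:compare} and Lemma~\ref{lem:lines},
\[
        \gamma_r(\phi_a)\geq\tfrac12\kappa_a\,\beta_p(4r).
\]
Theorem~\ref{thm:shear} gives the lower bound in \eqref{eq:main}, and
Proposition~\ref{prop:large} gives \eqref{eq:allranks}, both with
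\(c=c_*/112\).  The upper bound is Lemma~\ref{lem:upper}.
\end{proof}

\begin{corollary}[Positive semidefinite least squares]
\label{cor:psd}
There are absolute constants \(c',C>0\) with the following property.  Let
\(A\succeq0\) have rank at most \(r\), let \(y=\M_{\phi_\star}(A)+e\), and let
\(\widehat A\) minimize \(\norm{\M_{\phi_\star}(Z)-y}_2\) over all
\(Z\succeq0\).  Then
\[
        \|\widehat A-A\|_F\leq Cr\norm e_2\qquad(r\leq c'\sqrt p),
\]
and \(\|\widehat A-A\|_F\leq Cr^{3/2}\norm e_2\) for every \(r\).  In the first
estimate, no reconstruction method can improve the order of the factor \(r\).
\end{corollary}

\begin{proof}
Put \(X=A-\widehat A\), so that \(\norm{\M_{\phi_\star}(X)}_2\leq2\norm e_2\).
Let \(\eta\) and \(\eta_\ell\) be the \(\ell^2\) norms of the diagonals of
\(X\) and \(X_\ell\).  Since \(\kappa_\star^2\geq1/8\) and
\((2+\sqrt d)^2\geq q\), identity \eqref{eq:identity} gives
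\begin{equation}\label{eq:psd}
 \norm{X^\circ+SX^\circ}_F^2+q\eta^2\leq8\norm{\M_{\phi_\star}(X)}_2^2 .
\end{equation}
The Hermitian matrix \(X_\ell\preceq A_\ell\) has at most \(r\) positive
eigenvalues.  Its nuclear norm is twice their sum minus \(\tr X_\ell\), so
\[
        \norm{X_\ell}_*\leq2\sqrt r\,\norm{X_\ell}_F+\sqrt p\,\eta_\ell .
\]
Thus either \(\norm{X_\ell}_F\leq\sqrt p\,\eta_\ell\), or
\(\norm{X_\ell}_*\leq3\sqrt r\,\norm{X_\ell}_F\).  In both cases,
\[
 \beta_p(9r)^2\norm{X_\ell}_F^2
 \leq\norm{X_\ell^\circ+SX_\ell^\circ}_F^2+4p\eta_\ell^2 .
\]
Each point lies on \((q-1)/(p-1)\leq2q/p\) lines.  Summing over \(\ell\) and
using \eqref{eq:lines} and \eqref{eq:psd}, we obtain
\[
 \beta_p(9r)\norm X_F\leq8\norm{\M_{\phi_\star}(X)}_2\leq16\norm e_2 .
\]
Theorem~\ref{thm:shear} and Proposition~\ref{prop:large} give the two
estimates.

For the last assertion, apply Lemma~\ref{lem:upper} with rank \(2r\).  The
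positive and negative parts \(A_+,A_-\) of the test matrix have rank at most
\(r\).  The midpoint of their measurement vectors arises from either of them
with noise of norm at most \(\pi\norm{A_+-A_-}_F/(8r)\).  Any reconstruction
from these data has error at least \(\norm{A_+-A_-}_F/2\) for one of the two.
\end{proof}

\begin{corollary}[Density matrices of arbitrary rank]
\label{cor:holder}
There is an absolute constant \(C\) such that, for \(q=p\) and all positive
semidefinite matrices \(\rho,\rho'\) of trace one,
\[
 \norm{\rho-\rho'}_F\leq
 C\Bigl(\norm{\M_{\phi_\star}(\rho-\rho')}_2^{1/3}+p^{-1/4}\Bigr).
\]
The exponent \(1/3\) cannot be increased.  The same estimate holds for density
matrices on \(\C^{\Fp}\), with \(\sqrt p\,\norm{W_\rho-W_{\rho'}}_2\) in place
of the measurement norm.
\end{corollary}

\begin{proof}
Let \(X=\rho-\rho'\) and \(\varepsilon=\norm X_F>0\).  Since
\(\norm X_*\leq2\), we may take \(R=4/\varepsilon^2\).  If \(R>c_*\sqrt p\),
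then \(\varepsilon\leq2c_*^{-1/2}p^{-1/4}\).  Otherwise
Theorem~\ref{thm:shear} gives \(\norm{X+SX}_F\geq c_*\varepsilon^3/4\).  Now
use \eqref{eq:compare} or Lemma~\ref{lem:mh}.

Scale the matrix \(A\) of Lemma~\ref{lem:upper} so that \(\norm A_*=2\).  It is
then a difference of two density matrices, with \(\norm A_F\) between
\(2r^{-1/2}\) and \(4r^{-1/2}\), and
\(\norm{\M_{\phi_\star}(A)}_2\leq2\pi r^{-3/2}\).  Letting \(p\to\infty\) and
then \(r\to\infty\) excludes every exponent larger than \(1/3\).
\end{proof}

\begin{remark}[What remains open at intermediate rank]
\label{rem:open}
Theorem~\ref{thm:main} determines the order of \(\gamma_r(\phi_a)\) for
\(2\leq r\leq c\sqrt p\), and also for \(r\leq p-2\) comparable with \(p\).  In
between it gives only
\[
 \frac{c\,\kappa_a}{\sqrt{rp}}\leq\gamma_r(\phi_a)\leq\frac{\pi\kappa_a}r .
\]
We expect the upper bound to be the true order, but have not proved this.
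Lemma~\ref{lem:equi} is valid for \(R\) up to a constant multiple of \(p\).
The restriction to \(\sqrt p\) enters only through the upper bound for
\(|\Sigma|\) in the proof of Theorem~\ref{thm:shear}.  The constant \(c\)
depends on the constants in the incidence theorem, and we have not optimized
the number \(77\) in Theorem~\ref{thm:phase}.
\end{remark}

\section{Concluding perspective}

A two-level affine orbit measures a matrix poorly when its entries alternate
in sign along long arithmetic progressions.  A single progression of length
\(L\) gives such a matrix of rank about \(L\).  One might hope to lower the
rank by superposing many progressions, and in a group of even order this
succeeds: on \(\mathbb Z/2\mathbb Z\), the antisymmetric matrix of rank two
satisfies \(SX=-X\) exactly.  Theorem~\ref{thm:main} shows that over \(\Fq\),
for \(L\) up to order \(\sqrt p\), superposition saves at most a constant
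factor.

The dependence on the characteristic found in \cite{Li2026} is thus confined to
matrices of large rank.  For phase retrieval, and for recovery at any fixed
rank, the single window \(\phi_\star\) is uniformly stable over all the fields
considered here.

\end{document}
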